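# Optimal Embeddings of the Sigmoid Contrastive Loss in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning with the sigmoid loss, as in SigLIP, usually embeds $N$ pairs in a dimension $d$ far smaller than $N$. At a fixed temperature $t$, however, the existing description of the optimal embeddings needs enough dimensions to hold a regular simplex on $N$ points. For $d\ge N$ and bias equal to temperature, Lee, Chang and Sohn (2024) showed that the optimum passes from an antipodal structure to perfect alignment as $t$ grows. We remove the assumption on the dimension. First, we introduce the *Meridian Embedding Model* (MEM), which contains near-optimal embeddings for every $d\ge2$. Second, we prove that the antipodal threshold does not depend on $d$, we locate the threshold for exact alignment up to a factor $1+O(1/d)$ and a vanishing additive error, and we estimate the similarity of positive pairs in between. The alignment threshold is $\log N+o(1)$ exactly when $d\gg\log^2N$, and it is $\Theta(N^{2/(d-1)})$ for fixed $d$. Third, for $d\gg\log^2N$ and temperatures a fixed distance below this threshold, the two views in every global minimizer are exact mirror images.

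## 1 Introduction

Contrastive learning (CL) trains encoders so that two views of one object, a positive pair, receive similar embeddings, while views of different objects do not. CLIP (Radford et al., 2021) does this for images and captions with the InfoNCE loss. SigLIP (Zhai et al., 2023) uses the sigmoid loss, which needs no normalization over the batch.

Lee, Chang and Sohn (2024) found the minimizers of the sigmoid loss for $d\ge N$. Their argument applies Jensen's inequality to the negative pairs. This is tight only if all negative pairs have the same similarity, which non-collapsed embeddings cannot achieve in low dimension. Their experiments nevertheless showed similar thresholds at $d=N/2$. We ask how far down in dimension this picture survives, and what replaces it.

**Our Contributions.** Let $S_d$ be one coordinate of a uniform point on the unit sphere of $\mathbb R^d$, and let $T$ solve $N\,\mathbb E e^{T(S_d-1)}=1$. We prove the following for all global minimizers.

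- For every $d\ge2$, the optimum is antipodal if and only if $t\le\frac12\log\frac{N-2}2$.
- Positive pairs coincide exactly if $t\ge(1+C/d)T$. They do not all coincide if $(1+C/d)t<T-CN^{-1/16}$. Here $C$ is a universal constant.
- For every $d\ge 2$, one scalar equation gives the mean similarity of positive pairs up to an error $O(\log(2+t)/t)$.
- The mirror symmetry of the optimum, known for $d\ge N$, holds exactly for $d\gg\log^2N$ and $t\le\log N-\varepsilon$. It can fail for fixed $d$.

## 2 Related Works

**Analysis on Geometry of Embeddings.** Lu and Steinerberger (2022) showed that the simplex equiangular tight frame (ETF) minimizes the softmax loss when $d\ge N-1$. Lee et al. (2024) treated the sigmoid loss through their double-Constant Embedding Model (CCEM), and theirs is the result we extend. Lee et al. (2025) gave alignment criteria for more general losses and biases, still assuming $d\ge N-1$.

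**Analysis on Temperature Parameter of CL.** Bangachev et al. (2025) allow $N\gg d$, but train the temperature and bias. They characterize the configurations whose loss tends to zero as $t\to\infty$, and they use the CCEM lift with configurations other than the simplex. Bangachev et al. (2026) study the dimension needed for a given retrieval margin. These works do not describe the minimizers at a fixed temperature.

**Energy Minimization on Spheres.** We borrow several tools and prove the forms we need. These are the moment inequality of Sidelnikov (1974), polynomial minorants of a potential (Yudin, 1992; Cohn and Kumar, 2007), and bounds on Bessel ratios (Amos, 1974). Cohn and de Courcy-Ireland (2018) matched linear programming bounds with random configurations for the Gaussian energy. Resampling one point of a minimizer is a standard device in this area. Averaging the Hessian over random tangent vectors follows Montanari (2016) and Mei et al. (2017).

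## 3 Problem Setup

### 3.1 Backgrounds

Throughout, $N\ge8$, $d\ge2$ and $t>0$. The letter $C$ denotes a universal constant that may change between occurrences. An embedding $(U,V)$ consists of unit vectors $u_i,v_i\in\mathbb R^d$, $i\in[N]$, and we write $s_{ij}=u_i^\top v_j$. With bias equal to temperature, the sigmoid loss is

$$\mathcal L=\frac1N\sum_i l_p(s_{ii})+\mathcal L_n,\qquad \mathcal L_n=\frac1N\sum_{i\ne j}l_n(s_{ij}),$$

where $l_p(x)=\log(1+e^{t(1-x)})$ and $l_n(x)=\log(1+e^{t(x-1)})$. A *minimizer* always means a global minimizer. An embedding is *aligned* if $U=V$, and *antipodal* if $u_i=-v_j$ for all $i,j$.

**Theorem (Lee et al., 2024).** *For $d\ge N$, the loss has a minimizer $u_i=(w_i,\delta^\star)/\sqrt{1+\delta^{\star2}}$, $v_i=(w_i,-\delta^\star)/\sqrt{1+\delta^{\star2}}$, where $\{w_i\}$ is a simplex ETF and $\delta^\star=\delta^\star(N,t)\in[0,\infty]$. It is antipodal for $t<\frac12\log\frac{N-2}2$, aligned for $t>\frac{N-1}N\log(N-3)$, and neither for $t$ strictly in between.*

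We use the coordinates

$$m_i=\frac{u_i+v_i}2,\qquad z_i=\frac{u_i-v_i}2,\qquad \gamma_i=t\|z_i\|^2,\qquad\gamma=\frac1N\sum_i\gamma_i\in[0,t].$$

Then $m_i\perp z_i$ and $\|m_i\|^2+\|z_i\|^2=1$. We call $\gamma$ the *gap*. The normalized similarity measured by Lee et al. (2024) is $1-\gamma/t$. A bar denotes an average over $i$.

Put $P(x)=\log(1+e^{2x})$. Since $l_p(x)=l_n(x)+t(1-x)$,

$$\mathcal L=\frac1N\sum_iP(\gamma_i)+\mathcal L_n=2\gamma+\frac1N\sum_{i,j}l_n(s_{ij}).\tag{1}$$

The function $P$ is convex, and $x\le P(x)-\log2\le\min\{2x,\,x+x^2/2\}$ for $x\ge0$. On $[-1,1]$ we have $l_n(x)\le e^{t(x-1)}$ and

$$0<l_n'\le t\,l_n,\qquad 0<l_n''\le t\,l_n',\qquad t/2\le-l_p'\le t,\qquad l_p''\le t|l_p'|.\tag{2}$$

The dimension enters through

$$Z_d(x)=\mathbb Ee^{xS_d},\qquad M_d(x)=e^{-x}Z_d(x),\qquad A_d=Z_d'/Z_d\in[0,1],$$

where $x\ge 0$ and $S_1$ is a random sign. Let $\rho_d(x)\in(0,1)$ solve $(d-1)\rho=x(1-\rho^2)$, and write $\rho=\rho_d(t)$.

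**Lemma 1.** *For $d\ge2$ and $x>0$:*

*(a) $\frac x{d+x}\le A_d(x)\le\rho_d(x)\le\frac{4x}{d+4x}$ and $A_d(x)\le\frac xd$. In particular, $1\le Z_d(x)\le e^{x^2/(2d)}$.*

*(b) $M_{d-1}(x)\le\sqrt{1+4xA_d(x)/d}\;M_d(x)$.*

*(c) $M_{d-1}((1-1/d)x)\le e\,M_{d-1}(x)$.*

*Proof.* See Appendix A.1. ∎

For $g\in[0,t]$, define

$$F_d(g)=Ne^{-2g}M_d(t-g)=Ne^{-t-g}Z_d(t-g),\qquad \omega(g)=\sqrt{1+\min\{g,t/d\}}.$$

Since $0\le A_d\le1$,

$$-2\le(\log F_d)'\le-1.\tag{3}$$

We call $\kappa=F_d(0)=NM_d(t)$ the *load*. The *predicted gap* $\hat\gamma$ is the solution of $F_d(\hat\gamma)=1$, with $\hat\gamma=0$ if $F_d(0)\le1$ and $\hat\gamma=t$ if $F_d(t)\ge1$.

### 3.2 Skeleton of This Paper

Sec. 4 introduces the MEM and bounds the optimal loss from both sides in terms of $F_d$. Sec. 5 combines these bounds with optimality conditions to obtain exact statements about the minimizers. The longer proofs are in Appendix A.

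## 4 Meridian Embedding Model

The CCEM places the two views on two parallel slices of the sphere. In low dimension two slices offer too little room, so we allow more of them.

**Definition 1 (Meridian Embedding Model).** Given unit vectors $w_i\in\mathbb R^{d-1}$, latitudes $\phi_i\in\mathbb R$ and half-angles $\theta_i\in[0,\pi/2]$, put $\chi_i=\phi_i+\theta_i$ and $\chi_i'=\phi_i-\theta_i$. The MEM embedding is

$$u_i=(w_i\cos\chi_i,\ \sin\chi_i),\qquad v_i=(w_i\cos\chi_i',\ \sin\chi_i').$$

### 4.1 Properties and Examples of MEM

**Proposition 1.** *A MEM embedding satisfies $\gamma_i=t\sin^2\theta_i$ and*

$$s_{ij}=\cos(\chi_i-\chi_j')-\cos\chi_i\cos\chi_j'\,(1-w_i^\top w_j).\tag{4}$$

*For each $g\in[0,t]$, some MEM embedding has $\mathcal L\le P(g)+F_{d-1}(g)$. Moreover,*

$$F_{d-1}(g)\le\min\{\sqrt{1+4t/d},\ 1+2t^2/d^2\}\,F_d(g).$$

*Proof.* The identities follow from the definition. Take $\phi_i=0$, $t\sin^2\theta_i=g$, and independent uniform $w_i$. By (4), $\mathbb Ee^{t(s_{ij}-1)}=e^{-2g}M_{d-1}(t-g)$ for $i\ne j$, which bounds $\mathbb E\mathcal L$ as claimed. The last inequality follows from Lemma 1(a,b). ∎

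**Example 1.** Taking $\theta_i=0$ gives all aligned embeddings. Taking $\phi_i=0$ gives *mirror* embeddings, in which $v_i$ is the reflection of $u_i$ in the equator. If also $\tan\theta_i=\delta$ and $\{w_i\}$ is a simplex ETF, we recover the CCEM. Taking $\theta_i=\theta$ and $\phi_i\in4\theta\mathbb Z$ gives alternating layers of the two views.

### 4.2 Near-Optimal Embeddings are in MEM

**Theorem 1.** *Every embedding satisfies $\mathcal L\ge2\gamma+(\log2)F_d(\gamma)$. Conversely, for each $g\in[0,t]$ some MEM embedding satisfies*

$$\mathcal L\le2g+\log2+C\,\omega(g)F_d(g).$$

**Corollary 1.** *If $F_d(t)<4$, then*

$$2\hat\gamma-C\le\min\mathcal L\le\min_{\rm MEM}\mathcal L\le2\hat\gamma+2\log\omega(\hat\gamma)+C.$$

*Proof.* If $\gamma<\hat\gamma$, then $F_d(\hat\gamma)\ge1$, so $F_d(\gamma)\ge e^{\hat\gamma-\gamma}$ by (3). Together with Theorem 1, this gives the lower bound.

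For the upper bound, let $h=\log\omega(\hat\gamma)\le\hat\gamma/2$, and note that $F_d(\hat\gamma)<4$. If $\hat\gamma+h\ge t$, use the antipodal embedding, whose loss is at most $2t+4$ by (1). Otherwise apply Theorem 1 with $g=\hat\gamma+h$, for which $F_d(g)\le4e^{-h}$ and $\omega(g)\le2e^h$. ∎

When $F_d(t)=Ne^{-2t}\ge4$, we have $t\le\frac12\log\frac{N-2}2$, and Theorem 2(a) below shows that the optimum is antipodal.

The lower bound in Theorem 1 comes from the next lemma. It replaces the centroid inequality of Lee et al. (2024) by an inequality for all moments.

**Lemma 2.** *For any embedding, let $f_i=e^{(\gamma-\gamma_i)/2}$ and $\Delta=\bar f^{\,2}-1+t\|\frac1N\sum_if_im_i\|^2\ge0$.*

*(a) If all $m_i$ lie in a subspace of dimension $r\ge1$, then $\mathcal L\ge2\gamma+(\log2)F_r(\gamma)$.*

*(b) If $16\le t\le d/15$ and $\epsilon=2e^{-t/8}$, then*

$$\mathcal L_n\ge(1-2\epsilon)\,Ne^{-t-\gamma}\big(Z_d(t-\gamma)+\Delta\big)-\epsilon.$$

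*Proof.* See Appendix A.2. ∎

**Proof of Theorem 1.** The lower bound is Lemma 2(a) with $r=d$. For the upper bound there are three cases.

If $g<1$, take $u_i=v_i$ independent and uniform. Then $\mathbb E\mathcal L\le\log2+F_d(0)\le\log2+e^2F_d(g)$. If $t/d\le40g$, Proposition 1 suffices.

Now let $g\ge1$ and $t/d>40g$. Choose $\theta\in[0,\pi/2]$ with $t\sin^2\theta=g$. Then $t\theta^2\le\pi^2g/4$, so $4\theta\sqrt d<1$. Put

$$K=\lfloor1/(4\theta\sqrt d)\rfloor\ge1/(8\theta\sqrt d).$$

Take $\theta_i=\theta$, $w_i$ uniform, and $\phi_i$ uniform on $\{4k\theta:0\le k<K\}$, all independently.

All $|\chi_i|$ and $|\chi_j'|$ are at most $d^{-1/2}$, so $\cos\chi_i\cos\chi_j'\ge1-1/d$. For $i\ne j$ we have $\chi_i-\chi_j'=2n\theta$, where $n$ is odd, $|n\theta|\le1/2$, and each value of $n$ has probability at most $1/K$. Also $t\sin^2(n\theta)\ge|n|g$. This is an equality for $|n|=1$, and for $|n|\ge3$ it follows from $\sin^2(n\theta)\ge4n^2\theta^2/\pi^2$. By (4) and Lemma 1(c,b),

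$$\mathbb Ee^{t(s_{ij}-1)}\le\frac eK\,M_{d-1}(t)\sum_{n\text{ odd}}e^{-2|n|g}\le C\theta\sqrt{d+4t}\;e^{-2g}M_d(t)\le C\sqrt g\;e^{-2g}M_d(t-g).$$

Hence $\mathbb E\mathcal L\le P(g)+C\omega(g)F_d(g)$. ∎

## 5 Embedding Learned by Sigmoid Loss

### 5.1 Thresholds in Every Dimension

**Theorem 2 (Optimal embedding in every dimension).** *For all $N\ge8$, $d\ge2$ and $t>0$, every minimizer has the following properties.*

*(a) It is antipodal if and only if $t\le\frac12\log\frac{N-2}2$.*

*(b) It is aligned if $\kappa\le1/(1+\rho)$.*

*(c) It is not aligned if $\kappa>1+C(\rho+N^{-1/16})$.*

*(d) Its gap satisfies $|\gamma-\hat\gamma|\le\frac12\log(1+\min\{\hat\gamma,t/d\})+C$.*

*Proof.* See Appendix A.4. ∎

**Remark 1.** Since $\rho\le\min\{1,4t/d\}$, alignment is always lost at a load between $1/2$ and a universal constant. If $N\to\infty$ and $t=o(d)$, it is lost at load $1+o(1)$. The error in (d) is $O(1)$ whenever $t=O(d)$, while $\gamma$ ranges over $[0,t]$.

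We now express this in terms of temperature. Let $t_-$ be the infimum of the $t$ for which some minimizer is aligned. Let $t_+$ be the supremum of the $t$ for which some minimizer is not aligned. Recall that $T$ is the unique solution of $NM_d(T)=1$.

**Corollary 2.** *For all $N\ge8$ and $d\ge2$,*

$$\frac{T-CN^{-1/16}}{1+C/d}\le t_-\le t_+\le(1+C/d)\,T.$$

*As $N\to\infty$:*

*(i) If $d/\log N\to\infty$, then $t_\pm=\log N+(1+o(1))\frac{\log^2N}{2d}+O(N^{-1/16})$.*

*(ii) If $(\log N)/d\to R\in(0,\infty)$, then $t_\pm/d\to\frac r{1-r^2}$, where $r\in(0,1)$ solves $\frac r{1+r}-\frac12\log(1-r^2)=R$.*

*(iii) If $d$ is fixed, then $t_\pm=\Theta(N^{2/(d-1)})$.*

*Moreover, $t_\pm=\log N+o(1)$ if and only if $d/\log^2N\to\infty$.*

*Proof.* See Appendix A.5. ∎

**Remark 2.** The threshold $\frac{N-1}N\log(N-3)$ for $d\ge N$ equals $\log N+o(1)$. It therefore stays accurate to $o(1)$ precisely when $d\gg\log^2N$. For large $N$, this proves the behavior that Lee et al. (2024) observed at $d=N/2$.

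### 5.2 Mirror Structure of Optimal Embeddings

The simplex does not fit in low dimension, but the other features of the CCEM persist.

**Theorem 3.** *Fix $\varepsilon>0$. Let $N\to\infty$ with $d/\log^2N\to\infty$ and $t\le\log N-\varepsilon$. For all large $N$, every minimizer admits a unit vector $a$ such that*

$$v_i=(I-2aa^\top)u_i\quad\text{and}\quad a^\top u_i>0\qquad\text{for all }i\in[N].$$

*Moreover, with $\delta^\star=\delta^\star(N,t)$ the optimal CCEM parameter,*

$$\max_i\Big|u_i^\top v_i-\frac{1-\delta^{\star2}}{1+\delta^{\star2}}\Big|=o\Big(\frac1{\log N}\Big).$$

*Proof.* See Appendix A.6. ∎

In the same dimensions, Corollary 2 gives $U=V$ for $t\ge\log N+\varepsilon$ and large $N$. So outside an arbitrarily narrow window of temperatures, every minimizer lies exactly in the MEM, up to an orthogonal map.

**Remark 3.** Mirror symmetry can fail in fixed dimension. Fix $d$ and let $t=N^\alpha$ with $0<\alpha<2/(d-1)$. For fixed $r$ we have $M_r(x)\asymp x^{-(r-1)/2}$ as $x\to\infty$. Thus $\kappa\to\infty$, and no minimizer is aligned for large $N$. Also $F_d(\hat\gamma)=1$ and $\hat\gamma\le\log N$, so Theorem 2(d) and (3) give $\gamma=O(\log N)$ and $F_d(\gamma)=\Omega(1/\log N)$. The midpoints of a mirror embedding lie in a hyperplane. Lemma 2(a) would then give $\mathcal L\ge(\log2)F_{d-1}(\gamma)=\Omega(\sqrt t/\log N)$, whereas $\min\mathcal L=O(\log N)$ by Corollary 1.

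## 6 Conclusion

We described the minimizers of the sigmoid loss without assuming $d\ge N$. Antipodal collapse does not depend on the dimension, while alignment is governed by the load $NM_d(t)$. The quantitative predictions of the CCEM remain valid for $d\gg\log^2N$, and smaller dimensions require larger temperatures. We have not determined the exact critical load for $d=O(\log N)$ or the arrangement of the midpoints. As in the threshold theorem that we extend, the bias equals the temperature.

## A Proofs

### A.1 Proof of Lemma 1

For $d\ge1$, the moments of $S_d$ give $Z_d(x)=\sum_k\frac{(x^2/4)^k}{k!\,(d/2)_k}$, where $(\cdot)_k$ is the rising factorial. Comparing coefficients gives $Z_d'=\frac xdZ_{d+2}$ and $Z_d=Z_{d+2}+\frac xdZ_{d+2}'$. Hence

$$A_d=\frac x{d+xA_{d+2}},\qquad (d-1)A_d=x\Big(1-\frac{Z_d''}{Z_d}\Big).\tag{5}$$

(a) The first identity yields $\frac x{d+x}\le A_d\le\frac xd$, also for $d=1$. By Cauchy–Schwarz, $Z_d''/Z_d\ge A_d^2$, so the second identity yields $A_d\le\rho_d$. Finally, $\frac d2\rho_d\le(d-1)\rho_d\le2x(1-\rho_d)$.

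(b) The ratio of the $k$-th terms of $Z_{d-1}$ and $Z_d$ is $\prod_{j<k}\frac{d+2j}{d-1+2j}$. For $n\ge1$ we have $(\frac{n+1}n)^2\le\frac{n+3/2}{n-1/2}$. By telescoping, the squared ratio is at most $1+\frac{2k}{d-3/2}\le1+\frac{8k}d$. Weight $k$ in proportion to the terms of $Z_d(x)$. The mean of $2k$ is then $xA_d(x)$, and Jensen's inequality gives (b).

(c) We have $-(\log M_{d-1})'(x)=1-A_{d-1}(x)\le(d-1)/x$. Integrate, and use $(1-1/d)^{-(d-1)}\le e$. ∎

### A.2 Proof of Lemma 2

We have

$$\tfrac12(s_{ij}+s_{ji})=m_i^\top m_j-z_i^\top z_j\ge m_i^\top m_j-\frac{\gamma_i+\gamma_j}{2t}.$$

Since $l_n$ is convex and increasing,

$$\tfrac12\big(l_n(s_{ij})+l_n(s_{ji})\big)\ge\log\big(1+c_{ij}e^{t(m_i^\top m_j-1)}\big),\qquad c_{ij}=e^{-\gamma}f_if_j\le1.\tag{6}$$

Suppose the $m_i$ lie in $\mathbb R^r$. We claim that for all $k\ge0$,

$$H_k:=\frac1{N^2}\sum_{i,j}f_if_j(m_i^\top m_j)^k=\Big\|\frac1N\sum_if_im_i^{\otimes k}\Big\|^2\ge(1-\gamma/t)^k\,\mathbb ES_r^k.\tag{7}$$

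For odd $k$ the right side is zero. For even $k$, apply Cauchy–Schwarz against $\mathbb Ew^{\otimes k}$, where $w$ is uniform on the unit sphere of $\mathbb R^r$. This tensor has squared norm $\mathbb ES_r^k$, and its inner product with $m^{\otimes k}$ is $\|m\|^k\mathbb ES_r^k$. Thus

$$H_k\ge\mathbb ES_r^k\,\Big(\frac1N\sum_if_i\|m_i\|^k\Big)^2.$$

Put $q_i=\|m_i\|^2$, whose mean is $q=1-\gamma/t$. Then $f_i\|m_i\|^k=e^{t(q_i-q)/2}q_i^{k/2}$ is a convex function of $q_i$ for fixed $q$. Jensen's inequality proves (7).

(a) Sum (6) over all $i,j$ and use $\log(1+y)\ge y\log2$ on $[0,1]$. By (1) and (7),

$$\mathcal L-2\gamma\ge(\log2)\,Ne^{-t-\gamma}\sum_k\frac{t^kH_k}{k!}\ge(\log2)F_r(\gamma).$$

(b) Choose an odd $n$ with $t/2-1\le n<t/2+1$, and let $p(x)=e^{-t}\sum_{k\le n}(tx)^k/k!$. Since $n$ is odd, $p(x)\le e^{t(x-1)}$. On $[-1,1]$ we also have $p(x)\le p(1)\le2^ne^{-t/2}\le\epsilon$. So the right side of (6) is at least $(1-\epsilon)c_{ij}\,p(m_i^\top m_j)$, whatever the sign of $p$. Summing over $i\ne j$ and restoring the diagonal gives

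$$\mathcal L_n\ge(1-\epsilon)Ne^{-t-\gamma}\sum_{k\le n}\frac{t^kH_k}{k!}-\epsilon.$$

Here $H_0+tH_1=1+\Delta$. For $2\le k\le n$, use (7) with $r=d$. The omitted tail of the series for $Z_d(t-\gamma)$ is at most

$$\sum_{k>n}\frac{t^k\,\mathbb ES_d^k}{k!}\le e^{-(n+1)}Z_d(et)\le\exp\Big(-\frac t2+\frac{e^2t^2}{2d}\Big)\le e^{-t/4}\le\epsilon.$$

Since $Z_d\ge1$, the sum over $k\le n$ is at least $(1-\epsilon)(Z_d(t-\gamma)+\Delta)$. ∎

### A.3 Optimality Conditions

Fix a minimizer. Put $G_{ii}=-l_p'(s_{ii})$. For $i\ne j$, put $W_{ij}=l_n'(s_{ij})$ and $G_{ij}=-W_{ij}$. Define

$$\lambda_i=\tfrac12\sum_j(G_{ij}s_{ij}+G_{ji}s_{ji}),\qquad D_i=\sum_{j\ne i}(W_{ij}+W_{ji}),\qquad R_i=\sum_{j\ne i}\big(l_n(s_{ij})+l_n(s_{ji})\big).$$

The terms of $N\mathcal L$ that involve pair $i$ add up to $P(\gamma_i)+R_i$.

**Lemma 3.** *(a) Let $Q$ be a symmetric orthogonal matrix and $y_i=(u_i-Qv_i)/2$. Then*

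$$\sum_i\lambda_i\|y_i\|^2+\sum_{i,j}G_{ij}\,y_i^\top Qy_j\le0.$$

*(b) For every $i$, $\lambda_i\ge G_{ii}s_{ii}-\rho D_i/2$.*

*(c) For every $\xi\in\mathbb R^N$,*

$$\sum_i\lambda_i\xi_i^2-\sum_{i,j}G_{ij}\xi_i\xi_j\ge-\frac{2t+1}{2(d-1)}\sum_{i,j}|G_{ij}|(\xi_i^2+\xi_j^2).$$

*Proof.* (a) Stationarity gives $\sum_jG_{ij}v_j=\alpha_iu_i$ and $\sum_jG_{ji}u_j=\beta_iv_i$, where $\alpha_i+\beta_i=2\lambda_i$. Take inner products with $y_i$ and $-Qy_i$ respectively, and sum over $i$. Since $y_i^\top u_i=-y_i^\top Qv_i=\|y_i\|^2$,

$$2\sum_i\lambda_i\|y_i\|^2=\sum_{i,j}G_{ij}(y_i^\top v_j-u_i^\top Qy_j)=\sum_{i,j}G_{ij}\Big(\frac{s_{ij}-s_{ji}}2-2y_i^\top Qy_j\Big).$$

Because $l_n'$ is increasing,

$$\sum_{i,j}G_{ij}(s_{ij}-s_{ji})=-\sum_{i<j}(W_{ij}-W_{ji})(s_{ij}-s_{ji})\le0.$$

(b) Rotate $u_i$ and $v_i$ together in one coordinate plane, keeping the other vectors fixed. This preserves $s_{ii}$, so the second derivative of $R_i$ is nonnegative. The generators $\Omega$ of the $\binom d2$ coordinate rotations satisfy $\sum\Omega^2=-(d-1)I$, and $\sum(y^\top\Omega x)^2=1-(x^\top y)^2$ for unit $x,y$. Summing over the planes gives

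$$\sum_s\big[(1-s^2)\,l_n''(s)-(d-1)\,s\,l_n'(s)\big]\ge0,$$

where $s$ runs over $s_{ij}$ and $s_{ji}$ with $j\ne i$. Let $\sigma$ be the mean of these values with weights $l_n'(s)/D_i$. By (2) and Jensen's inequality, $(d-1)\sigma\le t(1-\sigma^2)$, so $\sigma\le\rho$. Finally, $\lambda_i=G_{ii}s_{ii}-\sigma D_i/2$.

(c) Let $X$ be a standard Gaussian vector. Move along geodesics with velocities $\dot u_i=\xi_i(I-u_iu_i^\top)X$ and $\dot v_i=\xi_i(I-v_iv_i^\top)X$. Then

$$\mathbb E\dot s_{ij}^2\le2(\xi_i^2+\xi_j^2),\qquad\mathbb E\ddot s_{ij}=(d-1)\big[2\xi_i\xi_j-s_{ij}(\xi_i^2+\xi_j^2)\big]-2(1-s_{ij}^2)\xi_i\xi_j.$$

By minimality and (2), $0\le N\ddot{\mathcal L}\le\sum_{i,j}(t|G_{ij}|\dot s_{ij}^2-G_{ij}\ddot s_{ij})$. Taking expectations gives (c). ∎

### A.4 Proof of Theorem 2

**Part (a).** Let $\mathcal L_0$ be the antipodal loss, $W=l_n'(-1)=t/(1+e^{2t})$, and $q=1-\gamma/t$. The stated condition is equivalent to $NW\ge2t$. We have

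$$\frac1{N^2}\sum_{i,j}(1+s_{ij})=1+\|\bar m\|^2-\|\bar z\|^2\ge q.$$

The tangent line of $l_n$ at $-1$ and (1) therefore give $\mathcal L-\mathcal L_0\ge(NW-2t)q$, strictly unless all $s_{ij}=-1$. So every minimizer is antipodal when $NW\ge2t$.

Suppose $NW<2t$. Choose a unit vector $\xi\in\mathbb R^N$ with $\sum_i\xi_i=0$. In a plane, let $u_i=(\sin\eta\xi_i,\cos\eta\xi_i)$ and $v_i=(\sin\eta\xi_i,-\cos\eta\xi_i)$. Then $s_{ij}=-\cos(\eta(\xi_i+\xi_j))$, and

$$\mathcal L-\mathcal L_0=(W-2t/N)\eta^2+O(\eta^4),$$

which is negative for small $\eta>0$.

**Part (b).** Since $Ne^{-t}\le\kappa\le1$, we have $t\ge\log N>2$. Replacing pair $i$ by $(w,w)$, with $w$ uniform on the sphere, cannot decrease the loss. Taking expectations gives $P(\gamma_i)+R_i\le\log2+2(N-1)M_d(t)$. With (2), this yields

$$D_i\le tR_i<t(2\kappa-\gamma_i).$$

Apply Lemma 3(a) with $Q=I$, and bound $z_i^\top z_j$ by $(\|z_i\|^2+\|z_j\|^2)/2$. This gives

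$$\sum_i\big(\lambda_i+G_{ii}-D_i/2\big)\|z_i\|^2\le0.$$

By Lemma 3(b), $G_{ii}\ge t/2$ and $(1+\rho)\kappa\le1$, the $i$-th coefficient is at least

$$G_{ii}(1+s_{ii})-\frac{1+\rho}2D_i>(t-\gamma_i)-\Big(t-\frac{t\gamma_i}2\Big)\ge0.$$

Hence every $z_i$ is zero.

**Part (d).** If $F_d(t)\ge4$, part (a) gives $\gamma=t=\hat\gamma$. Otherwise let $h=\log\omega(\hat\gamma)$. Theorem 1 and Corollary 1 give

$$2\gamma+(\log2)F_d(\gamma)\le2\hat\gamma+2h+C.$$

Thus $\gamma\le\hat\gamma+h+C$. If $x=\hat\gamma-\gamma>0$, then $F_d(\gamma)\ge e^x$. Hence $4x-C\le(\log2)e^x\le2x+2h+C$, and $x\le h+C$.

**Part (c).** Suppose a minimizer is aligned. By (a), $F_d(t)<4$. By (d) with $\gamma=0$, $\hat\gamma\le C$. So (3) gives $\kappa\le4e^{2\hat\gamma}\le C$, and then $e^{-t}\le\kappa/N\le C/N$.

If $t<16$, then $N$ is bounded. If $t>d/15$, then $\rho\ge1/16$ by Lemma 1(a). In both cases $\kappa\le C$ already implies $\kappa\le 1+C(\rho+N^{-1/16})$. We may therefore assume $16\le t\le d/15$ and $\kappa>1$.

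Lemma 2(b) gives $\mathcal L\ge\log2+\kappa-CN^{-1/8}$. Apply Proposition 1 with $g=\frac{\kappa-1}{\kappa+1}$. Since $F_d(g)\le\kappa e^{-g}\le\kappa(1-g+g^2/2)$,

$$\mathcal L\le\log2+\kappa-\frac{(\kappa-1)^2}{2(\kappa+1)}+C\frac{t^2}{d^2}.$$

Here $t/d\le2\rho$ by Lemma 1(a). Hence $(\kappa-1)^2\le C(\rho^2+N^{-1/8})$. ∎

### A.5 Proof of Corollary 2

We have $T\ge\log N>2$ and $\log\kappa=\int_t^T(1-A_d)$. Lemma 1(a) gives $1-A_d(x)\ge d/(d+4x)$, so

$$|\log\kappa|\ge\frac d4\Big|\log\frac{d+4T}{d+4t}\Big|.\tag{8}$$

If $d\ge8$ and $t\ge(1+8/d)T$, then $t-T\ge4t/d$. Hence $-\log\kappa\ge(t-T)\frac d{d+4t}\ge\rho$. If $d<8$ and $t\ge8T$, then (8) gives $\kappa\le1/2$. In both cases Theorem 2(b) applies, which bounds $t_+$. The inequality $t_-\le t_+$ follows from the definitions.

Suppose a minimizer is aligned at some $t<T$, and put $\eta=\rho+N^{-1/16}\le2$. Theorem 2(c) and (8) give $\frac{d+4T}{d+4t}\le1+C\eta/d$. Using $\rho\le4t/(d+4t)$,

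$$T-t\le C\eta(1+4t/d)\le C(t/d+N^{-1/16}),$$

which bounds $t_-$.

For the asymptotics, we use $\log N=\int_0^T(1-A_d)$.

(i) From $\log N\ge\frac d4\log(1+4T/d)$ we get $T=o(d)$. Lemma 1(a) then gives $T-\log N=(1+o(1))T^2/(2d)=o(T)$. The error $O(T/d)$ is $o(T^2/d)$.

(ii) Let $r(\tau)\in(0,1)$ solve $r=\tau(1-r^2)$. By (5) and Lemma 1(a),

$$\frac x{d+x\rho_{d+2}(x)}\le A_d(x)\le\rho_d(x),$$

so $A_d(\tau d)\to r(\tau)$. By bounded convergence,

$$-\frac1d\log M_d(\tau d)\to\int_0^\tau(1-r)=\frac{r(\tau)}{1+r(\tau)}-\frac12\log(1-r(\tau)^2).$$

The limit increases strictly from $0$ to $\infty$, which gives (ii).

(iii) The density of $S_d$ is proportional to $(1-s^2)^{(d-3)/2}$. Hence $M_d(x)\asymp x^{-(d-1)/2}$ as $x\to\infty$, and $T\asymp N^{2/(d-1)}$.

In the last assertion, "if" follows from (i). Conversely, suppose $d=O(\log^2N)$ along a subsequence. Bounded $d$ is covered by (iii), so assume $d\to\infty$. Lemma 1(a) gives $T-\log N\ge\frac{T^2}{2(d+T)}$. This quantity is bounded away from zero, and $T/d$ is negligible in comparison with it. So $t_--\log N$ is bounded below by a positive constant for large $N$. ∎

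### A.6 Proof of Theorem 3

Take any sequence of minimizers. All estimates below are uniform in $i$.

If $t\le\frac12\log\frac{N-2}2$, Theorem 2(a) in dimensions $d$ and $N$ gives both claims. So assume $t>\frac12\log\frac{N-2}2$. Then $t\asymp\log N$, $Ne^{-2t}<4$ and $t^2/d\to0$. In particular, $Z_{d-2}$, $Z_{d-1}$ and $Z_d$ are $1+o(1)$ on $[0,t]$.

Let $\gamma_0$ minimize $P(x)+Ne^{-t-x}$ on $[0,t]$, and put $E_0=Ne^{-t-\gamma_0}$. The derivative $1+\tanh x-Ne^{-t-x}$ is negative at $0$. So $E_0\ge1+\tanh\gamma_0$, with equality unless $\gamma_0=t$. Using $1+\tanh x\le e^x$ and the convexity of $P$, we get for large $N$

$$1\le E_0\le4,\qquad\gamma_0\ge\varepsilon/2,\qquad P(x)\ge P(\gamma_0)+E_0(x-\gamma_0)\quad\text{on }[0,t].\tag{9}$$

We use two elementary facts. First, $r-1-\log r\ge(\sqrt r-1)^2$ for $r>0$. Second,

$$y\ge0\ \text{ and }\ x+(1-o(1))e^{-x}(1+y)\le1+o(1)\quad\Longrightarrow\quad x=o(1),\ y=o(1).\tag{10}$$

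Indeed, the hypothesis forces $x$ to be bounded, and $x+e^{-x}$ attains its minimum value $1$ only at $0$.

**Step 1: averages.** Proposition 1 gives $\mathcal L\le P(\gamma_0)+E_0+o(1)$. On the other hand, $\mathcal L\ge P(\gamma)+\mathcal L_n$. By (9), Lemma 2(b) and (10), we get $\gamma=\gamma_0+o(1)$.

Applying Proposition 1 again, now with $g=\gamma$, gives

$$\mathcal L_n\le(1+2t^2/d^2)F_d(\gamma)=E_0+o(1).$$

Comparing this with Lemma 2(b) yields $\Delta=O(t^2/d^2+e^{-t/8})=o(t^{-2})$.

Since $\sum_i\log f_i=0$, the first elementary fact gives $\frac1N\sum_i(\sqrt{f_i}-1)^2\le\bar f-1\le\Delta$. By Cauchy–Schwarz, $\frac1N\sum_i|f_i-1|=O(\sqrt\Delta)$. Therefore

$$\|\bar m\|\le\Big\|\frac1N\sum_if_im_i\Big\|+O(\sqrt\Delta)=o(1/t).\tag{11}$$

**Step 2: individual pairs.** Let $w$ be uniform on the unit sphere of a $(d-2)$-dimensional subspace orthogonal to $\bar u$ and $\bar v$. Replace pair $i$ by

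$$u=\bar u+\sqrt{1-\|\bar u\|^2}\,w,\qquad v=\bar v+\sqrt{1-\|\bar v\|^2}\,w.$$

Cauchy–Schwarz applied to $\sum_k(u_k-\bar u)^\top(v_k-\bar v)$ gives $u^\top v\ge\frac1N\sum_ks_{kk}$. Hence $l_p(u^\top v)\le P(\gamma)=P(\gamma_0)+o(1)$.

Next, $\bar u^\top v_j\le\frac2N+\frac1{N-1}\sum_{k\ne j}s_{kj}$. Use the concavity of the logarithm, then $\log(1+cy)\le c\log(1+y)$ for $c\ge1$, and then the convexity of $l_n$. This gives

$$\mathbb E\,l_n(u^\top v_j)\le\log\big(1+Z_{d-2}(t)\,e^{t(\bar u^\top v_j-1)}\big)\le\frac{1+o(1)}{N-1}\sum_{k\ne j}l_n(s_{kj}).$$

The analogous bound holds for $u_j^\top v$. So the negative terms of the new pair have expected total at most $(2+o(1))\mathcal L_n$. Put $x_i=\gamma_i-\gamma_0$. Minimality and (9) give

$$E_0x_i+R_i\le2E_0+o(1).\tag{12}$$

Let $\mu_i$ be the mean of the $2(N-1)$ similarities appearing in $R_i$. Then $\mu_i=m_i^\top\bar m-z_i^\top\bar z+O(1/N)$. By (11),

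$$t\mu_i=-\frac{\gamma_i+\gamma_0}2+b_i+o(1),\qquad b_i=\frac{t\|z_i-\bar z\|^2+(\gamma-t\|\bar z\|^2)}2.$$

Both terms in the numerator of $b_i$ are nonnegative. At the point $-(\gamma_i+\gamma_0)/(2t)\le0$, both $l_n$ and $l_n'/t$ equal $(1+o(1))E_0e^{-x_i/2}/N$. The tangent line there gives

$$R_i\ge(2-o(1))E_0\,e^{-x_i/2}(1+b_i).$$

By (12) and (10), $x_i=o(1)$ and $b_i=o(1)$. Thus

$$\gamma_i=\gamma_0+o(1),\qquad t\|z_i-\bar z\|^2=o(1),\qquad t\mu_i=-\gamma_0+o(1),\qquad R_i\le2E_0+o(1).\tag{13}$$

The number $\gamma_0$ does not depend on $d$, and (13) also applies to the CCEM minimizer in dimension $N$. Since $s_{ii}=1-2\gamma_i/t$, this proves the second claim of the theorem.

**Step 3: the weights are nearly constant.** Put $s_0=-\gamma_0/t$ and $W_0=l_n'(s_0)=O(t/N)$. Define $B(s)=l_n(s)-l_n(s_0)-W_0(s-s_0)\ge0$. We have $2(N-1)l_n(s_0)=2E_0+o(1)$. So by (13), the sum of $B$ over the similarities in $R_i$ is $o(1)$.

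Since $l_n''\le t\,l_n'$, for $s$ on either side of $s_0$ we have

$$tB(s)\ge\int_{s_0}^s(l_n'-W_0)\frac{l_n''}{l_n'}=l_n'(s)-W_0-W_0\log\frac{l_n'(s)}{W_0}\ge\Big(\sqrt{l_n'(s)}-\sqrt{W_0}\Big)^2.$$

Also $D_i\le tR_i=O(t)$. Cauchy–Schwarz now gives

$$\sum_{j\ne i}\big(|W_{ij}-W_0|+|W_{ji}-W_0|\big)=o(t).\tag{14}$$

**Step 4: exact symmetry.** By (9) and (13), $\bar z\ne0$. Set

$$a=\bar z/\|\bar z\|,\qquad Q=I-2aa^\top,\qquad z_i^\perp=(I-aa^\top)z_i,\qquad\zeta_i=a^\top m_i.$$

Then $(u_i-Qv_i)/2=z_i^\perp+\zeta_ia$, and Lemma 3(a) becomes

$$\sum_i(\lambda_i+G_{ii})\|z_i^\perp\|^2-\sum_{i\ne j}W_{ij}(z_i^\perp)^\top z_j^\perp+\Big[\sum_i\lambda_i\zeta_i^2-\sum_{i,j}G_{ij}\zeta_i\zeta_j\Big]\le0.\tag{15}$$

Let $Y=\sum_i\|z_i^\perp\|^2$. The absolute row and column sums of $G$ are $O(t)$. So the right side of Lemma 3(c) is at least $-O(t^2/d)\|\xi\|^2=-o(1)\|\xi\|^2$. We bound the three terms of (15).

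- Taking $\xi$ to be a coordinate vector gives $\lambda_i\ge G_{ii}-o(1)$. Since $G_{ii}\ge t/2$, the first term is at least $(t-o(1))Y$.
- Since $\sum_iz_i^\perp=0$, we have $\sum_{i\ne j}W_0(z_i^\perp)^\top z_j^\perp\le0$. By (14), the second term, including its sign, is at least $-o(t)Y$.
- Since $m_i\perp z_i$ and $\|m_i\|\le1$, the number $|\zeta_i|$ is at most the sine of the angle between $a$ and $z_i$. For large $N$ this gives $\zeta_i^2\le\|z_i^\perp\|^2/\|z_i\|^2\le(3t/\varepsilon)\|z_i^\perp\|^2$. By Lemma 3(c), the third term is at least $-o(t)Y$.

Hence $(t-o(t))Y\le0$, so $Y=0$ for large $N$. Then every $\zeta_i$ is zero as well, and $u_i=Qv_i$ for all $i$. Finally, $a^\top u_i=a^\top z_i>0$, because $\|z_i-\bar z\|=o(\|\bar z\|)$ by (9) and (13). ∎
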